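\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\Er}{\mathcal E}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bias}{\mathrm{bias}}
\allowdisplaybreaks

\title{Oracle Inference for Varying Coefficient Panels\\ with Factors of Any Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Gao and Peng (2019) prove selection consistency and pointwise normality for a sparse varying coefficient panel model with interactive effects. Their normality result needs a known number of strong factors, finitely many regressors and a narrow range of $N/T$. We remove these three restrictions for bounded designs that are independent given an arbitrary latent field. Our estimator is equivalent, to first order, to the local polynomial estimator that observes the interactive effects and knows the relevant regressors. A White-type standard error is valid under serial and cross-sectional error dependence. With bandwidth $1/m$, design smoothness $a$ and a bounded number of factors, the key condition is $\max\{N,T\}/m^{2a+1}\to0$. When it fails, no estimator has this oracle property uniformly. It holds for every panel shape if the design is as smooth as the coefficient functions.
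\end{abstract}

\section{Introduction}

Since Pesaran (2006) and Bai (2009), interactive effects have been the standard way to model common shocks that are correlated with the regressors of a panel. Feng, Gao and Peng (2019), hereafter FGP, combine them with the varying coefficients of Durlauf, Kourtellos and Minkin (2001) and with variable selection. Their main result, Theorem 3.1, says that a penalized sieve estimator with $m$ basis functions discards the irrelevant regressors and is pointwise normal at rate $\sqrt{NT/m}$. This result has three limitations.

The first is the shape of the panel. FGP require $mN/T\to0$ and $T/N^2\to0$, which excludes $N\asymp T$. The closest other result, Theorem 3 of Feng, Li, Peng and Tong (2021, arXiv version), requires $mT/N\to0$ and $m\log m=o(\min\{N,T\})$. Su and Zhang (2013) use a bias correction in a related nonparametric model.

The second is that the factors must be strong and their number known. What is known beyond this case mainly concerns constant slopes. Moon and Weidner (2015) allow the number of strong factors to be overstated. Zhu (2019) attains the rate $\sqrt{NT}$ with weak factors and independent Gaussian errors, and shows that uniformly valid inference loses efficiency. Armstrong, Weidner and Zeleneev (2022) allow dependent errors and widen their intervals by a worst-case bias. Chen and Freeman (2026) obtain normality for factors that are weak but still detectable.

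The third is feasibility. FGP assume a central limit theorem for the score, and they caution that their bootstrap is unreliable when the errors are correlated in both directions. They give no limit distribution when the number of regressors $p$ diverges. The later high dimensional theories of Gao, Liu, Peng and Yan (2025) and R\"ucker, Vogt and Linton (2026) concern parametric specifications with strong factors.

This paper addresses the three limitations together. The benchmark is the \emph{oracle}: the local polynomial estimator with bandwidth $1/m$, computed after subtracting the true interactive effects. Let $a$ be the H\"older smoothness of the design in the index variable. For a bounded number of factors, the central condition is
\begin{equation}\label{thr}
\max\{N,T\}/m^{2a+1}\to0 .
\end{equation}
\begin{enumerate}
\item Under \eqref{thr} and mild conditions on $m$, our estimator differs from the oracle by a vanishing fraction of a standard error, and its feasible $t$-statistic is asymptotically normal (Theorem \ref{T1}). This is uniform over all factor strengths. The rate-optimal bandwidth is allowed, and a version covers a diverging number of factors.
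\item If \eqref{thr} fails, no estimator is uniformly equivalent to the oracle. At the rate-optimal bandwidth, no estimator with a rate-optimal standard error then has a uniformly normal $t$-statistic (Theorem \ref{T2}).
\item The first result holds after variable selection with $p=o(NT)$, and with $\log p=o(NT)$ if the errors are sub-Gaussian (Theorem \ref{T3}).
\end{enumerate}
Thus the efficiency loss that weak factors cause for a constant slope disappears for a coefficient function exactly when \eqref{thr} holds. We know of no earlier result of this kind. Our estimator differs from that of FGP, and the two sets of assumptions are not nested. We drop stationarity, mixing and all distributional conditions on the factors. We add bounded regressors, idiosyncratic variation in the design and the smoothness $a$, and we bound the error matrix in spectral norm.

Several ingredients are borrowed. Weights of small spectral norm chosen by a convex program come from Armstrong et al.\ (2022). Bounding such a program by an infeasible solution follows Javanmard and Montanari (2014). We use cross-fitting as in Chernozhukov et al.\ (2018) and compare with an oracle smoother as in Kennedy (2023). The selection step uses the $\ell_1$ and nuclear norm penalties of Belloni et al.\ (2023) and Gao et al.\ (2025). The lower bound uses the second moment method for spiked matrices (e.g., Perry et al., 2018). The additional steps are a correction across two bandwidths and weights that balance a whole $T\times T$ matrix.

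Section 2 gives the model, Section 3 the estimator and the theorems, and Section 4 concludes. Appendix A states the preliminary lemmas and proves the theorems. Appendix B proves the lemmas.

\section{A Varying Coefficient Model with Factors of Any Strength}

For $i\le N$ and $t\le T$, we observe $y_{it}$, a $p$-vector $x_{it}$ and an index $z_{it}\in[0,1]$, with
\begin{equation}
y_{it}=x_{it}'\beta_0(z_{it})+L_{it}+\varepsilon_{it}.
\end{equation}
For $g:[0,1]\to\mathbb R^p$, let $\Phi[g]$ be the $N\times T$ matrix with entries $x_{it}'g(z_{it})$. The model is then $Y=\Phi[\beta_0]+L+\Er$. The target is $\beta_0(z)$ at a fixed $z\in(0,1)$.

Put $n=NT$. \emph{We take $N\ge T\to\infty$ throughout.} If $T>N$, the estimator and the assumptions apply to the transposed panel.

FGP have $L_{it}=\gamma_{0i}'f_{0t}$ with $r$ strong factors. We need only an integer $R\ge1$ such that $L$ is close to a matrix of rank at most $R$. The leading $R$ singular values of $L$ are unrestricted.

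Let $\mathcal A^*=\{j:\beta_{0j}\ne0\}$ and $p^*=|\mathcal A^*|$. In the low dimensional (LD) case $p$ is fixed. In the high dimensional (HD) case $p$ may diverge while $p^*$ stays bounded.

\section{Estimation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\spn{\cdot}$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Further, $\ip AB=\tr(A'B)$, and $\|A\|_\dagger=\spn A+|\tr A|$ for square $A$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $e_j$ is the $j$th unit vector. The set $\mathcal C^a$ is the H\"older ball on $[0,1]$ of order $a$ and radius $C_0$.

The law of the data may change with $(N,T)$ while the constants $c_0,C_0>0$ stay fixed, so the results are uniform over laws that obey the assumptions uniformly. Constants denoted by $C$ or hidden in $\lesssim$ do not depend on $(N,T,R,m,M)$, nor on $p$ in the HD case.

\paragraph{The oracle.}
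Let $K\ge0$ be a bounded kernel supported on $[-1,1]$ with $\int K>0$, and let $H(v)=(1,v,\dots,v^q)'$. For bandwidth $1/k$ and an $N\times T$ matrix $W$, define
\begin{gather*}
\mathcal Z_{k,it}=H(k(z_{it}-z))\otimes x_{it},\qquad
\psi_{k,it}=kK(k(z_{it}-z))\mathcal Z_{k,it},\\
\Psi_k(W)=\frac1n\sum_{i,t}\psi_{k,it}W_{it},\qquad
\widehat G_k=(I_p,0)\Big(\frac1n\sum_{i,t}\psi_{k,it}\mathcal Z_{k,it}'\Big)^{-1}.
\end{gather*}
Thus $\widehat G_k\Psi_k(W)$ is the local polynomial fit to the responses $W$. The oracle, its smoothing bias and the order of its standard error are
\[
\widehat\beta^{\,o}(z)=\widehat G_m\Psi_m(Y-L),\qquad
\bias_m=\widehat G_m\Psi_m(\Phi[\beta_0])-\beta_0(z),\qquad
\sigma_n=\sqrt{m/n}.
\]

\paragraph{A trimmed trace.}
For a matrix with singular value decomposition $A=\sum_js_ju_jv_j'$, let $S_R(A)=\sum_{j\le R}(s_j-s_{R+1})u_jv_j'$. For a $T\times T$ matrix $A$, let $\widehat c$ be the smallest minimizer of $c\mapsto s_{R+1}(A-cI_T)$, and set
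\[
\tr_R(A)=\tr A-\tr S_R(A-\widehat cI_T).
\]
This statistic recovers the trace of a multiple of $I_T$ that is contaminated by a matrix of rank $R$.

Let $h_0=1$, $h_l(u)=\sqrt2\cos(\pi lu)$ for $l\ge1$, and $\omega_l=\{(l+1)\log^2(l+2)\}^{-1}$. Take a set $\mathcal I$ of rows and a linear functional $\ell$, which may depend on the pairs $(x_{it},z_{it})$ with $i\in\mathcal I$. Among the $N\times T$ matrices that vanish outside these rows, let $\widehat B$ be the minimum-norm minimizer of the convex function
\begin{equation}\label{J}
J(B)=T\spn B^2+\sum_{j=1}^p\sum_{l=0}^{n-1}\omega_l
\Big\|B'\Phi[e_jh_l]-\frac{\ell(e_jh_l)}{T}I_T\Big\|_\dagger^2 .
\end{equation}
We estimate $\ell(\beta_0)$ by
\begin{equation}\label{ell}
\widehat\ell=\tr_R(\widehat B'Y).
\end{equation}

\paragraph{The estimator.}
Choose an integer $M$ smaller than $m$.
\begin{enumerate}
\item Split the rows into two halves. From each half, estimate by \eqref{ell} the coefficients of $\beta_0$ in the orthonormal basis of piecewise Legendre polynomials of degree at most $q$ on $m$ equal intervals. This gives two pilot estimates of $\beta_0$.
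\item On each half, form the matrix of residuals using the pilot from the other half, and apply $S_R$ to it. Stack the two results to get $\widehat L$. Let $\widehat\varepsilon_{it}$ be the residual minus $\widehat L_{it}$.
\item Using all rows, apply \eqref{ell} to each coordinate of $g\mapsto\Psi_M(\Phi[g])$. Call the resulting vector $\widehat\Psi$.
\end{enumerate}
The estimator and its estimated variance are
\begin{align}
\widehat\beta(z)&=\widehat G_m\Psi_m(Y-\widehat L)-\widehat G_M\{\Psi_M(Y-\widehat L)-\widehat\Psi\},\label{est}\\
\widehat V&=\widehat G_m\Big(\frac1{n^2}\sum_{i,t}\psi_{m,it}\psi_{m,it}'\widehat\varepsilon_{it}^{\,2}\Big)\widehat G_m'.\label{var}
\end{align}

The first term of \eqref{est} is biased by $L-\widehat L$. With a smooth design, this bias is almost the same at bandwidths $1/m$ and $1/M$, and the second term measures it at the wider bandwidth. The measurement error is of the order of $R$ standard errors at bandwidth $1/M$. This is negligible at bandwidth $1/m$ when $R^2M/m\to0$.

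The following assumptions serve both the LD and HD cases. They refer to a latent $\sigma$-field $\G$.

\begin{assumption}\label{A1}\leavevmode
\begin{enumerate}
\item $L$ is $\G$-measurable and $\sum_{j>R}s_j(L)\le C_0\sqrt T$.
\item $\Er$ has mean zero and is independent of $(\G,\{x_{it},z_{it}\})$. Moreover $E\varepsilon_{it}^4\le C_0$, $\Pr(\|\Er\|^2\ge c_0n)\to1$, and for every nonrandom $N\times T$ matrix $B$,
\begin{equation}\label{err}
E\ip B\Er^2\le C_0\|B\|^2,\qquad E\spn{B'\Er}^2\le C_0T\spn B^2 .
\end{equation}
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}\leavevmode
\begin{enumerate}
\item Given $\G$, the pairs $(x_{it},z_{it})$ are independent, $|x_{it,j}|\le C_0$, and $z_{it}$ has a density $\mathsf p_{it}\le C_0$. For all $u\in[0,1]$,
\[
\Sigma_{it}(u):=\mathsf p_{it}(u)\Var(x_{it}\mid z_{it}=u,\G)\succeq c_0I_p .
\]
\item Each $\beta_{0j}$ lies in $\mathcal C^\alpha$, where $\alpha>1/2$. The entries of
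\[
\mu_{it}(u)=\mathsf p_{it}(u)E[x_{it}\mid z_{it}=u,\G],\qquad
Q(u)=\frac1n\sum_{i,t}\mathsf p_{it}(u)E[x_{it}x_{it}'\mid z_{it}=u,\G]
\]
lie in $\mathcal C^a$, where $a>0$. The degree $q$ is fixed and $q+1\ge\max\{a,\alpha\}$.
\end{enumerate}
\end{assumption}

Assumption \ref{A1}.1 holds for any factor structure with $r\le R$. By Lemma \ref{L1}, condition \eqref{err} holds under any pattern of dependence if the errors are \emph{sub-Gaussian}, meaning that $Ee^{\ip B\Er}\le e^{C\|B\|^2}$ for all $B$. It also holds if $\Er=A_1UA_2$, where $A_1$ and $A_2$ are nonrandom square matrices of bounded spectral norm and $U$ has independent centred entries with bounded moments of some order above four.

In Assumption \ref{A2}, $\G$ may contain much more than the factors and loadings. For example, let $\{w_{it}\}$ be any latent field, with arbitrary dependence over $i$ and $t$ and on $L$. For fixed $p$, draw each $(x_{it},z_{it})$ from a density $\mathsf p(x,u\mid w_{it})$ on a fixed box. The design conditions hold if this density is bounded away from zero and infinity and is uniformly $a$-H\"older in $u$. No factor model for the regressors is needed.

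\subsection{Low Dimensional Case}

\begin{assumption}\label{A3}
$M\to\infty$, $n=O(m^{2\alpha+1})$, and
\[
\rho_n:=R\sqrt{\frac Mm}+\sqrt{\frac{RN}{mM^{2a}}}+\frac R{\sqrt T}+R^2\Big(\frac{m^2}n\Big)^{1/4}\log n\to0 .
\]
\end{assumption}

With $M=\lceil(N/R)^{1/(2a+1)}\rceil$, the first two terms of $\rho_n$ vanish if and only if $R^{4a+1}N/m^{2a+1}\to0$. For bounded $R$, Assumption \ref{A3} therefore reduces to \eqref{thr} and $n^{1/(2\alpha+1)}\lesssim m=o(\sqrt n/\log^2n)$. Under these conditions $R$ may also diverge slowly, so no bound on a fixed $r$ need be known.

\begin{theorem}\label{T1}
Let $p$ be fixed and let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item $\sqrt{NT/m}\,\{\widehat\beta(z)-\widehat\beta^{\,o}(z)\}=O_P(\rho_n)=o_P(1)$.
\item $\widehat V^{-1/2}\{\widehat\beta(z)-\beta_0(z)-\bias_m\}\to_D N(0,I_p)$. Here $\bias_m=O_P(m^{-\alpha})$, and both $\sigma_n^{-2}\widehat V$ and its inverse are $O_P(1)$.
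\end{enumerate}
\end{theorem}

The only bias left is the smoothing bias of the oracle, which can be dropped when $n/m^{2\alpha+1}\to0$. The matrix $\widehat V$ needs no autocovariance terms because localization removes them, as it does for time series (Robinson, 1983).

We next show that \eqref{thr} cannot be weakened. Take $c_0\le1/4$ and $C_0$ large. Let $\mathcal P$ be the class of laws with $p=R=1$ that satisfy Assumptions \ref{A1} and \ref{A2} and have Gaussian errors whose covariance matrix has eigenvalues in $[1/2,1]$. If \eqref{thr} fails, then $m^{2a+1}=O(N)$ along a subsequence.

\begin{theorem}\label{T2}
Suppose that $m\to\infty$ and $m^{2a+1}=O(N)$.
\begin{enumerate}
\item No estimator $\check\beta$ satisfies $\check\beta-\widehat\beta^{\,o}(z)=o_P(\sigma_n)$ uniformly over $\mathcal P$.
\item If also $m^{2\alpha+1}=O(n)$, there are no statistics $\check\beta$ and $\check\sigma>0$ such that, uniformly over $\mathcal P$, $\check\sigma=O_P(\sigma_n)$ and $\{\check\beta-\beta_0(z)-\bias_m\}/\check\sigma\to_DN(0,1)$.
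\end{enumerate}
\end{theorem}

To illustrate, take the rate-optimal $m\asymp n^{1/(2\alpha+1)}$, bounded $R$, and $T\asymp N^\kappa$ with $0<\kappa\le1$. The two theorems show that uniformly normal inference at this rate is possible if and only if
\[
a>\frac{2\alpha-\kappa}{2(1+\kappa)} .
\]
For a square panel and $\alpha=2$, this is $a>3/4$, so a Lipschitz design suffices. If $a\ge\alpha$, then $N/m^{2a+1}\lesssim1/T$, and Theorem \ref{T1} applies however slowly $T$ diverges.

\subsection{High Dimensional Case}

For a $p\times n$ array $\theta$, let $g_\theta=\sum_{j\le p}\sum_{l<n}\theta_{jl}e_jh_l$ and $\|\theta\|_1=\sum_{j,l}|\theta_{jl}|$. Let $(\widehat\theta,\widehat\Lambda)$ minimize the convex function
\begin{equation}\label{lasso}
n^{-1}\|Y-\Phi[g_\theta]-\Lambda\|^2+\lambda\|\theta\|_1+\lambda^2n^{-1/2}\|\Lambda\|_* .
\end{equation}
We select $\widehat{\mathcal A}=\{j:\|\widehat\theta_j\|>\lambda^{1/4}\}$, where $\widehat\theta_j$ is the $j$th row of $\widehat\theta$. Put $\zeta^2=1/T+(\log p)/n$ if the errors are sub-Gaussian, and $\zeta^2=1/T+p/n$ otherwise.

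\begin{assumption}\label{A4}
$1\le p^*\le C_0$, $\min_{j\in\mathcal A^*}\|\beta_{0j}\|_{L^2}\ge c_0$, $\zeta=o(\lambda^2)$ and $R\lambda^2\to0$.
\end{assumption}

A suitable $\lambda$ exists whenever $R\zeta\to0$. For bounded $R$ this means $p=o(NT)$, or $\log p=o(NT)$ with sub-Gaussian errors. The case of fixed $p$ is included.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold.
\begin{enumerate}
\item $\Pr(\widehat{\mathcal A}=\mathcal A^*)\to1$.
\item Let Assumption \ref{A3} also hold, and compute \eqref{est} and \eqref{var} from the regressors in $\widehat{\mathcal A}$. Then both conclusions of Theorem \ref{T1} hold for $(\beta_{0j}(z))_{j\in\mathcal A^*}$, with an oracle that knows both $L$ and $\mathcal A^*$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Under \eqref{thr}, pointwise inference on a varying coefficient is as precise, to first order, as if the interactive effects were observed. This needs no condition on factor strength and survives selection among exponentially many regressors. When \eqref{thr} fails, weak factors make uniform oracle inference impossible. Like FGP, we assume that the errors are independent of the regressors. Predetermined regressors, unbounded designs and a diverging $p^*$ are not covered.

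\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Armstrong, T.~B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.

Belloni, A., Chen, M., Madrid Padilla, O.~H. and Wang, Z. (2023). High-dimensional latent panel quantile regression with an application to asset pricing. \emph{Ann. Statist.} 51, 96--121.

Chen, K. and Freeman, H. (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

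Durlauf, S.~N., Kourtellos, A. and Minkin, A. (2001). The local Solow growth model. \emph{Eur. Econ. Rev.} 45, 928--940.

Feng, G., Gao, J. and Peng, B. (2019). An integrated panel data approach to modelling economic growth. arXiv:1903.07948.

Feng, S., Li, G., Peng, H. and Tong, T. (2021). Varying-coefficient panel data model with interactive fixed effects. \emph{Statist. Sinica} 31, 935--957. arXiv:1803.02714.

Gao, J., Liu, F., Peng, B. and Yan, Y. (2025). Robust estimation and inference for high-dimensional panel data models. arXiv:2405.07420.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

Kennedy, E.~H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.} 17, 3008--3049.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

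Moon, H.~R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.

Perry, A., Wein, A.~S., Bandeira, A.~S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.

Pesaran, M.~H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.

Robinson, P.~M. (1983). Nonparametric estimators for time series. \emph{J. Time Ser. Anal.} 4, 185--207.

R\"ucker, M., Vogt, M. and Linton, O. (2026). High-dimensional panel data models with interactive fixed effects: Beyond the linear case. arXiv:2608.02055.

Su, L. and Zhang, Y. (2013). Nonparametric dynamic panel data models with interactive fixed effects: Sieve estimation and specification testing. Working paper, Singapore Management University.

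Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. \emph{Probab. Theory Related Fields} 150, 471--509.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.\par}

\appendix
\section{Preliminary Lemmas and Proofs of the Theorems}

Let $\F=\sigma(\G,\Er)$. By Assumption \ref{A1}.2, the design has the same conditional law given $\F$ as given $\G$. Let $L_R$ be a best rank-$R$ approximation of $L$, so that $\|L-L_R\|_*\le C_0\sqrt T$. Applying \eqref{err} to $\lceil N/T\rceil$ blocks of at most $T$ rows gives $E\spn\Er^2\lesssim N$.

For $\iota=(j,l)$ with $l<n$, write $g_\iota=e_jh_l$, $X_\iota=\Phi[g_\iota]$, $\bar X_\iota=E[X_\iota\mid\G]$ and $\widetilde X_\iota=X_\iota-\bar X_\iota$. The entries of $\bar X_\iota$ are $\int\mu_{it,j}h_l$. Bessel's inequality therefore gives
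\begin{equation}\label{bessel}
\sum_\iota\|\bar X_\iota\|^2\lesssim pn .
\end{equation}
Similarly, let $\bar\psi_{k,it}=E[\psi_{k,it}\mid\G]$ and $\widetilde\psi_{k,it}=\psi_{k,it}-\bar\psi_{k,it}$, and split $\Psi_k=\bar\Psi_k+\widetilde\Psi_k$ accordingly. Let $G_k$ be $\widehat G_k$ with the Gram matrix replaced by its mean given $\G$.

\begin{lemma}\label{L1}
The random matrices below have $T$ columns and at most $N$ rows.
\begin{enumerate}
\item If $A$ has independent centred entries, bounded by $\sigma_*$ and with variances at most $\sigma^2$, then $\Pr(\spn A>C\sigma\sqrt N+u)\le2Ne^{-u^2/(C\sigma_*^2)}$ for $u>0$.
\item Let $A_j$ be independent and centred, with $\spn{A_j}\le\sigma_*$. If $\spn{\sum_jEA_jA_j'}$ and $\spn{\sum_jEA_j'A_j}$ are at most $v$, then $\spn{\sum_jA_j}=O_P(\sqrt{v\log N}+\sigma_*\log N)$.
\item The bounds \eqref{err} hold, with a suitable constant, for the two kinds of matrices described after Assumption \ref{A2}. In particular, they hold for a matrix with independent, centred and bounded entries.
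\item Let Assumption \ref{A2}.2 hold with $p^*$ bounded. Put $\theta_{0,jl}=\int\beta_{0j}h_l$ for $l<n$, and $\varrho=\beta_0-g_{\theta_0}$. Then $\sum_{j,l}\theta_{0,jl}^2/\omega_l\lesssim1$, $\|\theta_0\|_1\lesssim1$ and $\|\varrho\|_\infty\lesssim n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
Let $\Lambda$ have rank at most $R$.
\begin{enumerate}
\item $S_R(A)=A\Theta$ for some $\Theta$ of rank at most $R$ with $\spn\Theta\le1$.
\item $\|S_R(A_1)-S_R(A_2)\|\le2\sqrt R\,\|A_1-A_2\|$ and $\spn{S_R(\Lambda+U)-\Lambda}\le2\spn U$.
\item If $T>2R$, then $|\tr_R(cI_T+\Lambda+U)-cT|\le8R\|U\|_\dagger$ for every real $c$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L3}
Let the conditions of Theorem \ref{T1} hold and let $|\mathcal I|\ge N/3$. Suppose that there are a number $\nu$ and a $\G$-measurable function $w$ with $\|w\|_{L^2}\le\nu$ and $\|w\|_\infty\le\nu\sqrt m$, such that
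\[
E\Big\{\ell(g)-\int w'g\Big\}^2\le\nu^2\|g\|_\infty^2/n
\]
for every nonrandom bounded $g$. Then $E\{\widehat\ell-\ell(\beta_0)\}^2\lesssim R^2\nu^2/n$.
\end{lemma}

\begin{lemma}\label{L4}
Let Assumption \ref{A2} hold with $p$ fixed, and let $k\to\infty$ with $k/n\to0$. Uniformly in $(i,t)$:
\begin{enumerate}
\item $\|\psi_{k,it}\|\lesssim k\,1\{|z_{it}-z|\le1/k\}$, $\|\bar\psi_{k,it}\|\lesssim1$, and all eigenvalues of $\Var(\psi_{k,it}\mid\G)$ are of exact order $k$.
\item The singular values of $G_k$ are of exact order one, and $\widehat G_k-G_k=O_P(\sqrt{k/n})$.
\item $\|G_k\bar\psi_{k,it}-Q(z)^{-1}\mu_{it}(z)\|\lesssim k^{-a}$. The difference is zero if $Q^{-1}\mu_{it}$ is constant on $[z-1/k,z+1/k]$. Also $\bias_k=O_P(k^{-\alpha})$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Theorem \ref{T1}}

By Assumption \ref{A3} and $N\ge\sqrt n$, we eventually have $M\le m$, $T>2R$ and $R^2m\log N\le N$. Also $\sqrt{m/N}+m/\sqrt n\lesssim(m^2/n)^{1/4}$.

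\medskip\noindent(1). \emph{Step 1: the pilot and $\widehat L$.}
For a Legendre coefficient, Lemma \ref{L3} applies with $w$ equal to the basis function and $\nu\lesssim1$. At any point only $q+1$ scalar basis functions are nonzero, and each is $O(\sqrt m)$. The approximation error is $O(m^{-\alpha})$ uniformly. Hence, if $\delta$ is $\beta_0$ minus either pilot,
\[
\sup_uE\|\delta(u)\|^2\lesssim R^2m/n+m^{-2\alpha}\lesssim R^2\sigma_n^2 .
\]
It follows that
\begin{equation}\label{d}
d^2:=\|\delta\|_{L^2}^2+\sum_{k\in\{m,M\}}k\int_{|u-z|\le1/k}\|\delta(u)\|^2du=O_P(R^2\sigma_n^2).
\end{equation}

On each half, let $\Delta=\Phi[\delta]$ with $\delta$ taken from the other half, so that $\widehat L=S_R(L+\Er+\Delta)$ there. Define the $\F$-measurable matrix $L^\circ=S_R(L+\Er)$ half by half in the same way. Conditioning on $\F$ and the other half gives $E\|\Delta\|^2\lesssim R^2m$. By Lemma \ref{L2}.2 with $\Lambda$ the relevant half of $L_R$,
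\begin{equation}\label{Lb}
\|L^\circ-L\|=O_P(\sqrt{RN}),\qquad
\|\widehat L-L^\circ\|\le2\sqrt R\,\|\Delta\|=O_P(R^{3/2}\sqrt m).
\end{equation}
In particular, $\|\widehat L-L\|=O_P(\sqrt{RN})$.

\medskip\noindent\emph{Step 2: decomposition.}
From \eqref{est},
\begin{align}
\widehat\beta(z)-\widehat\beta^{\,o}(z)
={}&\widehat G_M\{\widehat\Psi-\Psi_M(\Phi[\beta_0])-\Psi_M(\Er)\}\notag\\
&+(\widehat G_m\bar\Psi_m-\widehat G_M\bar\Psi_M)(L-\widehat L)
+(\widehat G_m\widetilde\Psi_m-\widehat G_M\widetilde\Psi_M)(L-\widehat L).\label{dec}
\end{align}
Given $\G$, a coordinate of $\Psi_M(\Phi[g])$ has variance $O(M\|g\|_\infty^2/n)$ and mean $\int w'g$, where
\[
w(u)=MK(M(u-z))\{M(u-z)\}^lQ(u)e_j
\]
for some $l\le q$ and $j\le p$. So Lemma \ref{L3} applies with $\nu\asymp\sqrt M$. By \eqref{err}, $E\|\Psi_M(\Er)\|^2\lesssim M/n$. The first term of \eqref{dec} is therefore $O_P(\sigma_nR\sqrt{M/m})$.

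In Lemma \ref{L4}.3, the leading term does not depend on $k$. Hence
\[
\max_{i,t}\|\widehat G_m\bar\psi_{m,it}-\widehat G_M\bar\psi_{M,it}\|=O_P(M^{-a}+\sigma_n).
\]
By the Cauchy--Schwarz inequality, the second term of \eqref{dec} is
\[
O_P(M^{-a}+\sigma_n)\frac{\|L-\widehat L\|}{\sqrt n}
=\sigma_n\,O_P\Big(\sqrt{\frac{RN}{mM^{2a}}}+\sqrt{\frac RT}\Big).
\]

\medskip\noindent\emph{Step 3: the third term.}
Restrict all matrices to one half. Fix $k\in\{m,M\}$, and let $A_{it}$ be one coordinate of $\widetilde\psi_{k,it}/n$. It suffices to show that $\ip A{L-\widehat L}=O_P(\sigma_n\rho_n)$.

Condition on $\F$ and on the design in the other half. Then $\delta$ and $L^\circ$ are fixed, the pairs $(A_{it},\Delta_{it})$ are independent, and $A_{it}$ is centred. By Lemma \ref{L4}.1, $|A_{it}|\lesssim m/n$, and the conditional moments satisfy
\begin{equation}\label{mom}
EA_{it}^2\lesssim\frac m{n^2},\qquad E\Delta_{it}^2\lesssim d^2,\qquad
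E|A_{it}\Delta_{it}|\lesssim\frac dn,\qquad EA_{it}^2\Delta_{it}^2\lesssim\frac{md^2}{n^2}.
\end{equation}
Write $\widehat L=(L+\Er+\Delta)\Theta$ as in Lemma \ref{L2}.1, and put $\Xi=(L+\Er)\Theta-L^\circ$. Then
\[
L-\widehat L=(L-L^\circ)-\Delta\Theta-\Xi .
\]
We bound the inner product of $A$ with each of these three matrices.

First, $\ip A{L-L^\circ}$ is centred with variance $O(m\|L-L^\circ\|^2/n^2)$. By \eqref{Lb}, it is $O_P(\sigma_n\sqrt{R/T})$.

Second, by \eqref{mom}, the mean of $A'\Delta$ is diagonal with entries $O(d/T)$. Each of its $T^2$ entries has variance $O(Nmd^2/n^2)$. Bound the centred part by its Frobenius norm and use $\|\Theta\|_*\le R$ and \eqref{d}. This gives
\[
|\ip A{\Delta\Theta}|\le R\spn{A'\Delta}=O_P\big(\sigma_nR^2\{1/T+\sqrt{m/N}\}\big).
\]

Third, let $P$ project onto the column space of $L+\Er$. It is $\F$-measurable, has rank at most $T$, and satisfies $P\Xi=\Xi$. Apply Lemma \ref{L1}.2 to $PA=\sum_{i,t}A_{it}Pe_ie_t'$ with $v\lesssim mT/n^2$ and $\sigma_*\lesssim m/n$. We get $\spn{PA}=O_P((\sqrt{mT}+m)n^{-1}\log n)$. The matrix $\Xi=\widehat L-L^\circ-\Delta\Theta$ has rank at most $2R$, and $\|\Xi\|\le3\sqrt R\|\Delta\|$. So $\|\Xi\|_*=O_P(R^2\sqrt m)$, and
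\[
|\ip A\Xi|\le\spn{PA}\|\Xi\|_*=O_P\big(\sigma_nR^2\{\sqrt{m/N}+m/\sqrt n\}\log n\big).
\]
All three bounds are $O_P(\sigma_n\rho_n)$, which proves the first result.

\medskip\noindent(2). We have $\widehat\beta^{\,o}(z)-\beta_0(z)-\bias_m=\widehat G_m\Psi_m(\Er)$. By \eqref{err}, $\bar\Psi_m(\Er)=O_P(n^{-1/2})=o_P(\sigma_n)$. Given $\F$, $\sigma_n^{-1}\widetilde\Psi_m(\Er)$ is a sum of independent centred vectors with total covariance
\[
\Omega=\frac1{nm}\sum_{i,t}\varepsilon_{it}^2\Var(\psi_{m,it}\mid\G).
\]
By Lemma \ref{L4}.1, the eigenvalues of $\Omega$ are of exact order $\|\Er\|^2/n$. Hence $\Omega$ and $\Omega^{-1}$ are $O_P(1)$. The fourth moments of the summands add up to at most $C(nm)^{-2}m^3\sum_{i,t}\varepsilon_{it}^4=O_P(m/n)$. Lyapunov's theorem, applied given $\F$, and Lemma \ref{L4}.2 yield
\[
\sigma_n^{-1}(G_m\Omega G_m')^{-1/2}\widehat G_m\Psi_m(\Er)\to_DN(0,I_p).
\]

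It remains to show that $(nm)^{-1}\sum_{i,t}\psi_{m,it}\psi_{m,it}'\widehat\varepsilon_{it}^{\,2}=\Omega+o_P(1)$. With $\varepsilon_{it}$ in place of $\widehat\varepsilon_{it}$, the mean of this matrix given $\F$ is $\Omega+O_P(1/m)$, and its entries have conditional variance $O_P(m/n)$. Next, $\widehat\Er-\Er=(L-L^\circ)+(\Delta+L^\circ-\widehat L)$. Take expectations given $\F$ for the first part, and use $\|\psi_{m,it}\|\lesssim m$ for the second. By \eqref{Lb},
\[
\frac1{nm}\sum_{i,t}\|\psi_{m,it}\|^2(\widehat\varepsilon_{it}-\varepsilon_{it})^2
=O_P\Big(\frac RT+\frac{R^3m^2}n\Big)=o_P(1).
\]
The Cauchy--Schwarz inequality now gives $\sigma_n^{-2}\widehat V=G_m\Omega G_m'+o_P(1)$. Together with the first result and Lemma \ref{L4}.3, this proves the second.\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{T2}}

\emph{Step 1: the laws.}
Let $\varphi_0:\mathbb R\to[0,1]$ be infinitely differentiable, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For a small constant $c>0$, put
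\[
\varphi(u)=\varphi_0(m(u-z)),\qquad v=\int\varphi^2\asymp\frac1m,\qquad
\eta=\sqrt{\frac c{Nv}},\qquad b=\frac\eta{\sqrt{\pi T}}\asymp\sqrt c\,\sigma_n .
\]
Then $\eta\to0$ and $\eta m^a\lesssim\sqrt c$. Under each law below, the rows are i.i.d., the $z_{it}$ are i.i.d.\ uniform, and $x_{it}\in\{-1,1\}$.
\begin{itemize}
\item Under $P_0$, $\beta_0=1$ and $L=0$. The errors are i.i.d.\ $N(0,1)$, and the $x_{it}$ are independent fair signs, independent of the indices.
\item The law $P_1$ is the same, except that $\beta_0=1+b\varphi$.
\item Under $P_f$, for $f\in\{-1,1\}^T$, $\beta_0=1$ and $L_{it}=\gamma_if_t/\sqrt{2T}$. The $\gamma_i$ are i.i.d.\ $N(0,1)$, are independent of the indices, and generate $\G$. The rows of $\Er$ are $N(0,I_T-ff'/(2T))$, independent of the design and $\G$. Given $\G$ and the indices, the $x_{it}$ are independent with means $\eta\varphi(z_{it})f_t\sgn\gamma_i$.
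\end{itemize}
Under $P_f$, we have $Q=1$, $\mu_{it}=\pm\eta\varphi$ and $\Sigma_{it}\ge1-\eta^2$. So for small $c$ and large $n$, $P_0$ and every $P_f$ belong to $\mathcal P$. If $m^{2\alpha+1}=O(n)$, then $bm^\alpha\lesssim\sqrt c$ and $P_1\in\mathcal P$ too.

Let $\bar P$ be the average of the $P_f$. Let $\mathcal L_1$, $\mathcal L_f$ and $\bar{\mathcal L}$ be the densities of $P_1$, $P_f$ and $\bar P$ with respect to $P_0$.

\medskip\noindent\emph{Step 2: second moments.}
Drop the row index and let $y^\circ=(y_t-x_t)_{t\le T}$. Under both $P_0$ and $P_f$, $y^\circ$ is $N(0,I_T)$. The likelihood ratio of one row is therefore
\[
E_\gamma\prod_t\{1+\eta\varphi(z_t)x_tf_t\sgn\gamma\},\qquad
\gamma\sim N\big(f'y^\circ/\sqrt{2T},\,1/2\big).
\]
Take two sign vectors $f,\tilde f$, and let $\chi=f'\tilde f/T$. Draw the corresponding $\gamma,\tilde\gamma$ independently given $y^\circ$. They are jointly normal with unit variances and correlation $\chi/2$. So $s=\sgn(\gamma\tilde\gamma)$ has mean $k(\chi)=(2/\pi)\arcsin(\chi/2)$. Integrating out the $(x_t,z_t)$ and using $\eta^2v=c/N$,
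\begin{align*}
E_0\mathcal L_f\mathcal L_{\tilde f}
&=\Big[E\prod_t\Big(1+\frac cNsf_t\tilde f_t\Big)\Big]^N
\le\Big[\cosh\frac{cT\chi}N+k(\chi)\sinh\frac{cT\chi}N\Big]^N\\
&\le\exp\{c^2T\chi^2/2+cT\chi k(\chi)\}.
\end{align*}
The last step uses $T\le N$ and $\cosh u+k\sinh u\le e^{u^2/2+ku}$ for $ku\ge0$.

For independent uniform $f$ and $\tilde f$, $\sqrt T\chi$ is sub-Gaussian and converges to $N(0,1)$. Also $k(\chi)/\chi\le1/3$, and this ratio tends to $1/\pi$ as $\chi\to0$. For small $c$, uniform integrability gives
\begin{equation}\label{chi}
\limsup E_0\bar{\mathcal L}^2\le(1-c^2-2c/\pi)^{-1/2}.
\end{equation}
Since $nb^2v=c/\pi$ and $b\to0$, we also have $E_0\mathcal L_1^2=(\int_0^1e^{b^2\varphi^2})^n\to e^{c/\pi}$.

For the cross moment, let $U=b\sum_t\varphi(z_t)x_tf_t/\sqrt{2T}$. Under $P_f$,
\[
E\gamma U=\frac c{\pi N},\qquad EU^2\le\frac{b^2(Tv+T^2\eta^2v^2)}{2T}\le\frac c{\pi NT}.
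\]
Integrating out the Gaussian errors and applying Jensen's inequality,
\[
E_0\mathcal L_f\mathcal L_1=\big[E_fe^{\gamma U-U^2/2}\big]^N\ge\exp\Big\{\frac c\pi\Big(1-\frac1{2T}\Big)\Big\}.
\]
In the combination of the three moments, the terms of order $c$ cancel:
\begin{equation}\label{tv}
\limsup E_0(\bar{\mathcal L}-\mathcal L_1)^2\le(1-c^2-2c/\pi)^{-1/2}-e^{c/\pi}\le Cc^2 .
\end{equation}

\medskip\noindent(1). Suppose that such a $\check\beta$ exists. Under $P_0$ the oracle is $\widehat G_m\Psi_m(Y)$, so $\check\beta-\widehat G_m\Psi_m(Y)=o_P(\sigma_n)$. By \eqref{chi} and the Cauchy--Schwarz inequality, this also holds under $\bar P$. Uniform equivalence over the $P_f$ then forces $\widehat G_m\Psi_m(L)=o_P(\sigma_n)$ under the mixture.

However, $\|L\|^2=O_P(N)$. Hence $\bar\Psi_m(L)=O_P(T^{-1/2})$ and $\widetilde\Psi_m(L)=O_P(\sigma_nT^{-1/2})$. Lemma \ref{L4} gives $G_m\bar\psi_{m,it}=\eta f_t\sgn\gamma_i$. Therefore, uniformly in $f$,
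\[
\widehat G_m\Psi_m(L)=\frac\eta{\sqrt{2T}}\cdot\frac1N\sum_i|\gamma_i|+o_P(\sigma_n)=b+o_P(\sigma_n).
\]
This is a contradiction, since $b\asymp\sqrt c\,\sigma_n$.

\medskip\noindent(2). Suppose that such a pair exists. Under $P_1$ and $P_f$, $\beta_0$ is constant on the kernel window, so $\bias_m=0$ with probability tending to one. Let $t_0=(\check\beta-1)/\check\sigma$ and $t_1=t_0-b/\check\sigma$. Let $h$ denote truncation to $[-2,2]$. Uniform normality gives $E_{\bar P}h(t_0)\to0$ and $E_1h(t_1)\to0$. By \eqref{tv},
\[
\limsup E_1\{h(t_0)-h(t_1)\}\le Cc .
\]
By uniform tightness of $\check\sigma/\sigma_n$, there is a $C_1$, not depending on $c$, such that eventually $P_1(|t_1|\le1,\ \check\sigma\le C_1\sigma_n)\ge1/2$. Since $h(t_0)\ge h(t_1)$ always,
\[
E_1\{h(t_0)-h(t_1)\}\ge\tfrac12\min\{1,b/(C_1\sigma_n)\}\gtrsim\sqrt c .
\]
The two bounds are incompatible for small $c$.\hfill$\blacksquare$

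\subsection*{Proof of Theorem \ref{T3}}

(1). There are $pn$ indices $\iota$, and $\log(pn)/n\lesssim\zeta^2$. Hoeffding's inequality given $\G$, Lemma \ref{L1}.1 and union bounds give
\begin{gather}
\max_{\iota,\iota'}\Big\{\big|\ip{\widetilde X_\iota}{\widetilde X_{\iota'}}-E[\ip{\widetilde X_\iota}{\widetilde X_{\iota'}}\mid\G]\big|
+|\ip{\widetilde X_\iota}{\bar X_{\iota'}}|\Big\}=O_P(n\zeta),\label{h1}\\
\max_\iota\spn{\widetilde X_\iota}=O_P(\sqrt n\,\zeta).\label{h2}
\end{gather}
We also have $\spn\Er=O_P(\sqrt n\,\zeta)$ and $\max_\iota|\ip{X_\iota}\Er|=O_P(n\zeta)$. For sub-Gaussian errors, the latter follows from a union bound given the design. Otherwise, apply Hoeffding's inequality given $\F$ to $\ip{\widetilde X_\iota}\Er$, and note that $E\sum_\iota\ip{\bar X_\iota}\Er^2\lesssim pn$ by \eqref{err} and \eqref{bessel}.

Let $\delta=\widehat\theta-\theta_0$ and $\Xi=\widehat\Lambda-L_R$. Put
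\[
D_1=n^{-1/2}\|\Phi[g_\delta]+\Xi\|,\qquad D_2=\|\delta\|_1,\qquad D_3=n^{-1/2}\|\Xi\|_* .
\]
Because the regressors are bounded, $n^{-1/2}\|\Xi\|\le D_1+CD_2$. Let $\Xi_2$ be $\Xi$ projected off both the column space and the row space of $L_R$. Then $\|L_R+\Xi_2\|_*=\|L_R\|_*+\|\Xi_2\|_*$, while $\Xi-\Xi_2$ has rank at most $2R$ and norm at most $\|\Xi\|$. Hence
\[
\|L_R\|_*-\|\widehat\Lambda\|_*\le2\sqrt{2R}\,\|\Xi\|-\|\Xi\|_* .
\]
By Lemma \ref{L1}.4, $\|\theta_0\|_1-\|\widehat\theta\|_1\le C-D_2$ and $\|\Phi[\varrho]+L-L_R\|\lesssim\sqrt T$. Comparing \eqref{lasso} at $(\widehat\theta,\widehat\Lambda)$ and at $(\theta_0,L_R)$ therefore gives
\[
D_1^2+\lambda D_2+\lambda^2D_3\le O_P(\zeta)(D_2+D_3)+C\{N^{-1/2}D_1+\lambda+\lambda^2\sqrt R(D_1+D_2)\}.
\]
We have $N^{-1/2}\le\zeta=o(\lambda^2)$ and $\lambda\sqrt R\to0$. So, with probability tending to one, $D_1^2\lesssim\lambda$, $D_2\lesssim1$ and $D_3\lesssim1/\lambda$.

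For any nonrandom array $\theta$, Assumption \ref{A2}.1 gives
\[
E\Big[\Big\|\sum_\iota\theta_\iota\widetilde X_\iota\Big\|^2\,\Big|\,\G\Big]
\ge\sum_{i,t}\int g_\theta'\Sigma_{it}g_\theta\ge c_0n\|\theta\|^2 .
\]
Write $\widetilde X=\sum_\iota\delta_\iota\widetilde X_\iota$ and $\bar X=\sum_\iota\delta_\iota\bar X_\iota$. By this bound, \eqref{h1} and \eqref{h2},
\[
nD_1^2\ge\|\widetilde X\|^2+2\ip{\widetilde X}{\bar X+\Xi}
\ge c_0n\|\delta\|^2-O_P(n\zeta)(D_2^2+D_2D_3).
\]
Thus $\|\delta\|=O_P(\lambda^{1/2})=o_P(\lambda^{1/4})$. The rows of $\theta_0$ vanish outside $\mathcal A^*$ and have norm at least $c_0-o(1)$ on $\mathcal A^*$. The first result follows.

\medskip\noindent(2). The regressors in $\mathcal A^*$ inherit Assumption \ref{A2}, so Theorem \ref{T1} applies to them. The estimators based on $\widehat{\mathcal A}$ and on $\mathcal A^*$ coincide with probability tending to one.\hfill$\blacksquare$

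\section{Proofs of the Preliminary Lemmas}

\subsection*{Proof of Lemma \ref{L1}}

The first result is Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016), applied to the symmetric dilation of $A$. The second is the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6).

\medskip\noindent(3). The first bound in \eqref{err} is immediate in both cases. For the second, let $\spn B=1$. In the sub-Gaussian case, $u'B'\Er v=\ip{Buv'}\Er$ is sub-Gaussian with a bounded parameter for all unit vectors $u,v\in\mathbb R^T$. A union bound over two $1/4$-nets, each of size at most $9^T$, gives $E\spn{B'\Er}^2\lesssim T$.

In the other case, it suffices to bound $E\spn{DU}^2$ with $D=B'A_1$. Theorem 1.1 of Vershynin (2011) states that $E\spn{DU}\lesssim\spn D\sqrt T$ when $DU$ is $T\times T$ and $U$ is as described. Let $U_t$ be the columns of $U$. The Hoffmann-J\o rgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) gives
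\[
E\spn{DU}^2\lesssim(E\spn{DU})^2+E\max_t\|DU_t\|^2 .
\]
Each $\|DU_t\|^2$ has mean $O(T)$ and variance $O(\|D'D\|^2)=O(T)$. The expected maximum is at most the largest mean plus the square root of the sum of the variances, which is $O(T)$.

\medskip\noindent(4). Let $\alpha'=\min\{\alpha,1\}>1/2$. The even periodic extension of $\beta_{0j}$ is $\alpha'$-H\"older. By Jackson's theorem and the logarithmic bound on Lebesgue constants, its cosine series with $k\ge2$ terms has $L^2$ error $O(k^{-\alpha'})$ and uniform error $O(k^{-\alpha'}\log k)$. Summing over dyadic blocks gives the first claim. The second follows by the Cauchy--Schwarz inequality, since $\sum_l\omega_l<\infty$. The third follows by taking $k=n$.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{L2}}

(1). Take $\Theta=\sum_{j\le R,\,s_j>0}(1-s_{R+1}/s_j)v_jv_j'$.

\medskip\noindent(2). Let $\mathcal D_\tau$ denote soft thresholding of singular values at $\tau$. It is the proximal map of $\tau\|\cdot\|_*$, so it is nonexpansive in the Frobenius norm. We have $S_R(A_j)=\mathcal D_{\tau_j}A_j$ with $\tau_j=s_{R+1}(A_j)$. Suppose that $\tau_1\ge\tau_2$. At most $R$ singular values of $A_2$ exceed $\tau_2$, so
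\[
\|\mathcal D_{\tau_1}A_1-\mathcal D_{\tau_2}A_2\|\le\|A_1-A_2\|+\sqrt R(\tau_1-\tau_2)\le2\sqrt R\,\|A_1-A_2\| .
\]
The other claim follows from $\spn{A-S_R(A)}=s_{R+1}(A)$ and $s_{R+1}(\Lambda+U)\le\spn U$.

\medskip\noindent(3). Let $A=cI_T+\Lambda+U$. Then $s_{R+1}(A-\widehat cI_T)\le s_{R+1}(A-cI_T)\le\spn U$. Weyl's inequality gives $|\widehat c-c|=s_{2R+1}((\widehat c-c)I_T)\le2\spn U$. Hence $S_R(A-\widehat cI_T)-\Lambda$ has spectral norm at most $4\spn U$ and rank at most $2R$. Its trace is thus at most $8R\spn U$ in absolute value. Finally,
\[
\tr_R(A)-cT=\tr U-\tr\{S_R(A-\widehat cI_T)-\Lambda\}.\tag*{$\blacksquare$}
\]

\subsection*{Proof of Lemma \ref{L3}}

Restrict all matrices to the rows in $\mathcal I$. We first construct an unobservable matrix $B^\circ$ with $EJ(B^\circ)\lesssim\nu^2/n$. Until \eqref{wit}, all moments are conditional on $\G$.

\medskip\noindent\emph{Step 1: construction.}
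Let $\Gamma=\sum_\iota\bar X_\iota\bar X_\iota'$. Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalues at most $2\tr\Gamma/|\mathcal I|$. Then $\tr\Pi\ge|\mathcal I|/2\ge N/6$. By \eqref{bessel},
\begin{equation}\label{Pi}
\spn{\Pi\bar X_\iota}^2\le\spn{\Pi\Gamma\Pi}\lesssim T\qquad\text{for every }\iota .
\end{equation}
Define the matrix $\xi$ and the weights $B^\circ$ by
\[
\xi_{it}=w(z_{it})'\Sigma_{it}(z_{it})^{-1}\{x_{it}-E[x_{it}\mid z_{it},\G]\},\qquad
B^\circ=\frac{\Pi\xi}{T\tr\Pi}.
\]
The $\xi_{it}$ are independent and centred, with $E\xi_{it}^2\lesssim\nu^2$ and $|\xi_{it}|\lesssim\nu\sqrt m$. By the definition of $\Sigma_{it}$, $E[\xi_{it}x_{it}'g(z_{it})]=\int w'g$ for every bounded $g$. Lemma \ref{L1}.1 gives
\begin{equation}\label{xi}
E\spn\xi^2\lesssim\nu^2(N+m\log N)\lesssim\nu^2N .
\end{equation}

\medskip\noindent\emph{Step 2: the value of $J(B^\circ)$.}
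Fix $\iota$ and drop it from the notation. We split $\xi'\Pi X$ into $\xi'\Pi\bar X$, the diagonal of $\xi'\Pi\widetilde X$, and the off-diagonal part of $\xi'\Pi\widetilde X$.

By \eqref{Pi} and \eqref{xi}, $E\spn{\xi'\Pi\bar X}^2\lesssim\nu^2n$. The trace $\ip\xi{\Pi\bar X}$ has second moment $O(\nu^2\|\bar X\|^2)=O(\nu^2n)$.

The diagonal entries $\sum_{i,j}\Pi_{ij}\xi_{it}\widetilde X_{jt}$ are independent over $t$, with mean $(\tr\Pi)\int w'g$. The sum of the terms with $i=j$ has variance $O(\nu^2N)$. The sum of the other terms has second moment
\[
\sum_{i\ne j}\Pi_{ij}^2\big\{E\xi_{it}^2\,E\widetilde X_{jt}^2+E[\xi_{it}\widetilde X_{it}]\,E[\xi_{jt}\widetilde X_{jt}]\big\}\lesssim\nu^2N .
\]
So the Frobenius norm and the trace of the centred diagonal both have second moment $O(\nu^2n)$.

Let $D$ be a $T\times T$ diagonal matrix of independent Bernoulli$(1/2)$ variables. The off-diagonal part has zero trace and equals $4E_D[D\xi'\Pi\widetilde X(I_T-D)]$. Given $D$, the matrices $\xi D$ and $\widetilde X(I_T-D)$ involve disjoint columns and are therefore independent. By Jensen's inequality, Lemma \ref{L1}.3 and \eqref{xi}, the squared spectral norm of this part has mean $O(T\,E\spn\xi^2)=O(\nu^2n)$.

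Since $T\tr\Pi\ge n/6$, we obtain, uniformly in $\iota$,
\begin{equation}\label{wit}
T\,E\spn{B^\circ}^2+E\Big\|(B^{\circ})'X_\iota-\frac{\int w'g_\iota}{T}I_T\Big\|_\dagger^2\lesssim\frac{\nu^2}n .
\end{equation}
By the hypothesis on $\ell$, replacing $\int w'g_\iota$ with $\ell(g_\iota)$ adds $O(\nu^2/n)$ in unconditional expectation. As $\sum_l\omega_l<\infty$, we conclude that $EJ(\widehat B)\le EJ(B^\circ)\lesssim\nu^2/n$.

\medskip\noindent\emph{Step 3: the estimator.}
Write $\widehat B'Y=\ell(\beta_0)I_T/T+\widehat B'L_R+U$, where
\[
U=\sum_\iota\theta_{0,\iota}\Big\{\widehat B'X_\iota-\frac{\ell(g_\iota)}TI_T\Big\}
+\widehat B'\{\Phi[\varrho]+L-L_R\}-\frac{\ell(\varrho)}TI_T+\widehat B'\Er .
\]
We bound the squared $\|\cdot\|_\dagger$-norms of the four terms. The first is $O(J(\widehat B))$ by Lemma \ref{L1}.4 and the Cauchy--Schwarz inequality. The second is also $O(J(\widehat B))$, because $\|\Phi[\varrho]\|\lesssim1$ implies $\|\Phi[\varrho]+L-L_R\|_*\lesssim\sqrt T$. The third has mean $O(\nu^2\|\varrho\|_\infty^2)=O(\nu^2/n)$. For the fourth, $\widehat B$ is independent of $\Er$ and $\|\widehat B\|^2\le T\spn{\widehat B}^2\le J(\widehat B)$. So \eqref{err} bounds its mean by $C\,EJ(\widehat B)$.

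Thus $E\|U\|_\dagger^2\lesssim\nu^2/n$. Lemma \ref{L2}.3 with $\Lambda=\widehat B'L_R$ gives the result.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{L4}}

For large $k$, the kernel window lies inside $[0,1]$.

\medskip\noindent(1). The upper bounds follow from the bounds on $K$, $x_{it}$ and $\mathsf p_{it}$. Conditioning on $z_{it}$ gives the lower bound:
\[
\Var(\psi_{k,it}\mid\G)\succeq k\int K^2(v)\,H(v)H(v)'\otimes\Sigma_{it}(z+v/k)\,dv\succeq(k/C)I .
\]

\medskip\noindent(2). The Gram matrix has conditional mean $\int K(v)H(v)H(v)'\otimes Q(z+v/k)\,dv$. Since $c_0I_p\preceq Q\preceq CI_p$, its eigenvalues are of exact order one. The entries of the Gram matrix have conditional variance $O(k/n)$. Both claims follow.

\medskip\noindent(3). The linear map
\[
\vartheta\mapsto G_k\int K(v)H(v)\otimes(Q\vartheta)(z+v/k)\,dv
\]
is bounded with respect to the supremum norm on the window. It sends every vector polynomial of degree at most $q$ to its value at $z$, and it sends $Q^{-1}\mu_{it}$ to $G_k\bar\psi_{k,it}$. The function $Q^{-1}\mu_{it}$ has bounded $a$-H\"older norm, so on the window it is within $O(k^{-a})$ of its Taylor polynomial. This proves the first two claims.

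Likewise, $g\mapsto\widehat G_k\Psi_k(\Phi[g])$ reproduces such polynomials, and $\|\widehat G_k\|\,n^{-1}\sum_{i,t}\|\psi_{k,it}\|=O_P(1)$. A Taylor expansion of $\beta_0$ then gives $\bias_k=O_P(k^{-\alpha})$.\hfill$\blacksquare$

\end{document}
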